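# Scoring and Updating Classes of Bayesian Network Structures in Logarithmic Time, without Score Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search over classes of Bayesian network structures relies on scoring a neighboring class without revisiting the whole network. Acid and de Campos showed that two local scores suffice for restricted acyclic partially directed graphs (RPDAGs), and Chickering showed the same for Markov equivalence classes. Both results assume that all the members of a class have the same score. We remove this assumption: the scoring function need only be decomposable, and a class is scored by its best member or by the total weight of its members. For RPDAGs, and for equivalence classes of bounded in-degree, any valid operator that changes a bounded number of parent sets in any member can be applied, and the exact new score obtained, in $O(\log n)$ worst-case time. The same data structure maintains the size of the class and the directions of its edges, for which earlier methods take at least linear time per move in the worst case. The logarithmic bound is optimal, and a variant of the method computes only those local scores that every correct algorithm must compute. For RPDAGs, two new local scores per move are still enough.

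## 1. Introduction

A *Bayesian network* (Pearl, 1988) describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each node. A common way to learn the graph is to choose a scoring function and improve a candidate structure by small changes. This is efficient when the function is *decomposable*, that is, a sum of local scores, each depending on one node and its parents.

Different DAGs may encode the same independences, so many algorithms move between classes of DAGs. Acid and de Campos (2003) introduced the classes represented by *restricted acyclic partially directed graphs* (RPDAGs). Their main result is that each of their five operators can be evaluated from two local scores. Chickering (2002a, 2002b) and Auvray and Wehenkel (2002) obtained local evaluation for full Markov equivalence classes.

These results have two limitations. First, they require *score equivalence*: equivalent DAGs must have equal scores. This fails for the K2 score (Cooper & Herskovits, 1992), for networks with local structure (Friedman & Goldszmidt, 1996), for nonlinear additive noise models (Peters, Mooij, Janzing & Schölkopf, 2014), and for priors that favor particular directions. Even with a score equivalent likelihood, a uniform prior on DAGs makes the posterior probability of a class depend on its size, which the local formulas do not supply. Second, carrying out a move is not a local operation, because one new edge can direct or undirect a long cascade of others. The best bound we know for updating an equivalence class is linear in the size of the graph (Schauer & Wienöbst, 2024).

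In this paper we remove both limitations. We work with a scale of search spaces indexed by an integer $k$. It gives DAGs for $k=1$, RPDAGs for $k=2$, and Markov equivalence classes when $k$ exceeds the maximum in-degree. For an arbitrary decomposable function on $n$ variables, we show that a valid operator changing $r$ parent sets can be applied and exactly scored in time $O(rk8^k\log n)$. This covers arc additions, deletions and reversals, as well as the replacement of whole parent sets. Neither the factor $\log n$ nor an exponential dependence on $k$ can be avoided.

Section 2 defines the classes and their scores. Section 3 represents a class by a forest whose vertices are sets of variables, and Section 4 shows that a move changes few edges of this forest. Section 5 proves the main result (Theorem 3), gives closed formulas for RPDAGs, proves the lower bounds and discusses related work. Section 6 concludes.

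## 2. Classes of DAGs and Their Scores

Let $\mathcal U$ be a set of $n\ge2$ nodes. We abbreviate $A\cup\{y\}$ to $Ay$. A *family* is a pair $(y,A)$ with $y\in\mathcal U$ and $A\subseteq\mathcal U\setminus\{y\}$. Its *node* is $y$, its *tail* is $A$ and its *head* is $Ay$. We identify a DAG $H$ with the set of its families $(y,Pa_H(y))$. Given data $D$, a decomposable scoring function has the form
$$g(H:D)=\sum_{(y,A)\in H}g_D(y,A).$$

Two DAGs are *equivalent* if they encode the same independences. This happens exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990). An equivalence class is usually drawn as a *completed* partially directed graph (CPDAG), in which an edge is directed when all the members agree on it.

**Definition 1 ($k$-class)** *Fix $k\ge1$. A family $(y,A)$ is small if $|Ay|\le k$, and large otherwise. Two DAGs belong to the same $k$-class if they are equivalent and have the same large families.*

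A 1-class is a single DAG. Two DAGs are in the same 2-class exactly when they have the same skeleton and the same head-to-head patterns $x\to y\leftarrow z$. The 2-classes are therefore the sets of extensions of RPDAGs (Acid & de Campos, 2003, Proposition 4), with no restriction on the in-degree. If all in-degrees are smaller than $k$, the $k$-class is the whole equivalence class. When $G$ is an RPDAG or a CPDAG, we use the same letter for its class, and $Pa_G(y)$ denotes the set of nodes that are parents of $y$ in every member.

To score a class, we give each family a weight $w(y,A)$ in a commutative semiring with addition $\oplus$, and put
$$Z(G)=\bigoplus_{H\in G}\ \prod_{(y,A)\in H}w(y,A).\tag{1}$$
Three choices are of particular interest:

- With $w=\exp g_D$ and $\oplus=\max$, $\log Z(G)$ is the score of the best member of $G$.
- With $w=\exp g_D$ and $\oplus=+$, $Z(G)$ is the unnormalized posterior probability of $G$, provided that $g$ is a log posterior.
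- With $w=1$ and $\oplus=+$, $Z(G)$ is the number of members of $G$.

A semiring operation counts as one step. Computing a weight from the data is called *reading* it, and is counted separately. A family *occurs* in $G$ if it belongs to some member of $G$.

The result to be extended concerns the operators in Table 1.

| Operator | $A$ | $A'$ |
|---|---|---|
| $A\_link(x,y)$ | $\emptyset$ | $\{x\}$ |
| $A\_arc(x,y)$ | $Pa_G(y)$ | $Pa_G(y)\cup\{x\}$ |
| $A\_hh(x,y,z)$ | $\{z\}$ | $\{x,z\}$ |
| $D\_link(x,y)$ | $\{x\}$ | $\emptyset$ |
| $D\_arc(x,y)$ | $Pa_G(y)$ | $Pa_G(y)\setminus\{x\}$ |

Table 1: Each RPDAG operator replaces $(y,A)$ by $(y,A')$ in a suitable member of $G$

**Theorem 1 (Acid & de Campos, 2003, Proposition 6)** *Let the RPDAG $G'$ result from the RPDAG $G$ by a valid application of an operator in Table 1. If $g$ is decomposable and score equivalent, then*
$$g(G':D)=g(G:D)-g_D(y,A)+g_D(y,A').$$

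An example shows what goes wrong without score equivalence. Let $G$ consist of a long undirected path from $z$ to $u$, a further link between $u$ and $a$, and an isolated node $b$. Let $w(z,\emptyset)=2$ and let all other weights be 1. The operator $A\_hh(b,u,a)$ creates $a\to u\leftarrow b$ and directs the whole path away from $u$. The weight of the best member falls from 2 to 1, although the two families exchanged have equal weights. If the path is interrupted anywhere, the best weight stays at 2. The effect of an operator can thus depend on arbitrarily distant parts of the graph.

## 3. Junction Trees for Classes of DAGs

We regard a family $(y,A)$ as an arrow from $A$ to $Ay$ in the lattice of subsets of $\mathcal U$. A *flow* $F$ is a finite multiset of families, and its weight is the product of their weights. Its *boundary* is the function on sets
$$\partial F=\sum_{(y,A)\in F}(\delta_{Ay}-\delta_A),$$
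where $\delta_X$ is 1 at $X$ and 0 elsewhere. The *tile* of a family is $[y,A]=\{T: y\in T\subseteq Ay\}$. The number of families of $F$ whose tile contains $T$ is
$$c_F(T)=\sum_{X\supseteq T}\partial F(X).\tag{2}$$
By Möbius inversion, $c_F$ and $\partial F$ determine each other. For a DAG, these functions are, up to normalization, the characteristic imset and the standard imset. Two DAGs are equivalent if and only if they have the same boundary (Studený, 2005; Studený, Hemmecke & Lindner, 2010).

**Definition 2 (Fragment)** *A fragment is a set $F$ of families with distinct nodes such that the arcs $a\to y$, for $(y,A)\in F$ and $a\in A$, form an acyclic graph. We write $\mathcal C(F)$ for the union of its tiles and $\langle F\rangle$ for the set of all flows with boundary $\partial F$.*

Some nodes may have no family in a fragment. The tiles of a fragment are disjoint, because $T\in[y,A]$ forces $y$ to be the last element of $T$ in any topological order.

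A *flip* replaces two families $(p,A),(q,Ap)$ by $(q,A),(p,Aq)$. This is the reversal of a covered arc. It preserves the boundary. It also preserves acyclicity: a new cycle would require a directed path from $p$ to a member of $A$, and the members of $A$ are parents of $p$. The next proof adapts the argument of Chickering (1995) to flows that are not assumed to be acyclic.

**Proposition 1**

*(a) If $F$ is a fragment, then every $F'\in\langle F\rangle$ is a fragment and can be reached from $F$ by flips.*

*(b) If $F$ is the set of small families of a DAG $H$, then the $k$-class of $H$ is $\{F'\cup(H\setminus F):F'\in\langle F\rangle\}$.*

**Proof:**
(a) We have $c_F=c_{F'}$. On singletons, this says that the same nodes have families in $F$ and $F'$, one each. On pairs, it says that the adjacencies are the same and that each has exactly one direction. So if $F\ne F'$, some arc of $F$ is reversed in $F'$.

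Fix a topological order of $F$. Let $q$ be the first node entered by a reversed arc, and let $p$ be the last parent of $q$ whose arc to $q$ is reversed. No arc between nodes preceding $q$ is reversed.

The set $Pa_F(p)\cup\{p,q\}$ lies in the tile of $p$ in $F'$. It therefore lies in a tile of $F$, which must be that of $q$. Hence $Pa_F(p)\cup\{p\}\subseteq Pa_F(q)$.

Conversely, $Pa_F(q)\cup\{q\}$ lies in the tile of some node $z$ in $F'$, and $z\neq q$ because $p\notin Pa_{F'}(q)$. Thus the arc $z\to q$ is reversed. Every other member of $Pa_F(q)$ is a parent of $z$ in $F'$, and hence in $F$. So $z$ is the last parent of $q$, which gives $z=p$ and $Pa_F(q)\subseteq Pa_F(p)\cup\{p\}$.

We may therefore flip $p\to q$. This reduces the number of reversed arcs, and the claim follows by induction.

(b) A flip of small families produces small families and keeps the whole graph a DAG with the same boundary. By (a), every graph listed is in the $k$-class. Conversely, if two equivalent DAGs have the same large families, their sets of small families have the same boundary. $\square$

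We now split a fragment into independent parts. If $(y,A)\in F$ and $A\in\mathcal C(F)$, the *predecessor* of $(y,A)$ is the family whose tile contains $A$. Its node is a parent of $y$. Following predecessors therefore leads to a family whose tail $P$ is not in $\mathcal C(F)$. We call $P$ the *base* of $(y,A)$.

**Definition 3 (Block)** *The block $F_P$ is the set of families of $F$ with base $P$. Its vertex set is $V_P=\{P\}\cup\mathcal C(F_P)$.*

Blocks have the following properties.

- **(B1)** The sets $V_P$ are pairwise disjoint, and $V_P$ contains the head and the tail of each family of $F_P$.
- **(B2)** If $T\subseteq X\in V_P$, then $T\in\mathcal C(F_P)$ or $T\subseteq P$. In particular, every element of $X$ is a node of $F_P$ or belongs to $P$.
- **(B3)** Every element of $P$ is a proper ancestor of every node of $F_P$. In particular, no set in $\mathcal C(F_P)$ is contained in $P$.

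Properties (B1) and (B3) follow directly from the definition of predecessor. For (B2), suppose that $X\in[y,A]$. If $y\in T$, then $T\in[y,A]$. Otherwise $T\subseteq A\in V_P$, and we repeat the argument with $A$ in place of $X$, stopping if $A=P$.

**Proposition 2** *The bases $P$, the sets $V_P$ and the boundaries $\partial F_P$ are the same for all the members of $\langle F\rangle$. The total weight of $\langle F\rangle$ is $\prod_P Z_P$, where $Z_P$ is the total weight of $\langle F_P\rangle$.*

**Proof:**
Before a flip, $(p,A)$ is the predecessor of $(q,Ap)$. After it, $(q,A)$ is the predecessor of $(p,Aq)$. The union of the two tiles does not change. So, if the pair is treated as one item with tail $A$, the predecessor relation does not change either. The first assertion follows from Proposition 1(a).

Thus each member of $\langle F\rangle$ is a union of one member from each $\langle F_P\rangle$. Every such union has boundary $\partial F$. Different choices give different unions, since their heads lie in the disjoint sets $\mathcal C(F_P)$. $\square$

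**Definition 4 (Junction tree)** *A set tree is a tree whose vertices are distinct subsets of $\mathcal U$, each of size at most $k$, such that:*

1. *for every edge, one end is a subset of the other;*
2. *for every $a\in\mathcal U$, the vertices containing $a$, if any, induce a connected subgraph.*

*A junction tree for the block $F_P$ is a set tree with vertex set $V_P$.*

We say *node* for an element of $\mathcal U$ and *vertex* for a set in such a tree. Any subtree of a set tree is a set tree. Condition 2 implies the *path property*: every vertex on the path from $X$ to $Y$ contains $X\cap Y$. In a set tree $B$, let $m_B(T)$ be the number of neighbors of $T$ that are supersets of $T$.

**Proposition 3** *If $J$ is a junction tree for $F_P$, then*
$$\partial F_P=\sum_{T\in V_P}\bigl(1-m_J(T)\bigr)\delta_T-\delta_P.$$

**Proof:**
Sum the right-hand side over the supersets of a set $S$. The vertices containing $S$, if there are any, form a subtree. An edge belongs to this subtree exactly when its smaller end does. The first term therefore contributes the number of vertices of the subtree minus the number of its edges. This is 1 if $S$ is contained in some vertex, and 0 otherwise.

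The second term subtracts 1 if $S\subseteq P$. By (B2) and (B3), the result is $c_{F_P}(S)$. The claim follows by inverting Eq. (2). $\square$

We shall represent a $k$-class by its large families and one junction tree for each block of its small families. By Proposition 2, this does not involve the choice of a member. The forest has at most $n2^k$ vertices. Its existence follows from the construction in the next section.

## 4. Moving between Classes

### 4.1 The Operators

An *operator of order $r$* is given by distinct nodes $y_1,\dots,y_r$, old families $(y_i,A_i)$ and new families $(y_i,A_i')$. It is *valid* for $G$ if some $H\in G$ contains all the old families and replacing them by the new ones gives a DAG $H'$. The result $G'$ is the $k$-class of $H'$. By Proposition 1(b), it does not depend on the choice of $H$.

The operators of Table 1, and the Insert and Delete operators of Chickering (2002b), have order 1. The reversal of an arc in any member has order 2. As in Theorem 1, we assume that the operator to be evaluated is valid.

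We apply an operator by deleting the old families one at a time and then adding the new ones. Large families do not affect the forest. It is therefore enough to pass, in both directions, between two fragments of small families
$$F^0\quad\text{and}\quad F=F^0\cup\{(y,A)\}.$$

Put $K=Ay$, and let $P$ be the base of $(y,A)$ in $F$. By (B3), $y\notin P$. For $X\in[y,A]\cup\{P\}$, define the *part*
$$W_X=\{X\}\cup\mathcal C(F^0_X),$$
where $F_X^0$ is empty if $X$ is not a base of $F^0$.

Adding $(y,A)$ gives a predecessor to the families whose tails lie in $[y,A]$, and changes no other predecessor in $F^0$. Consequently, the vertex set $V_P$ in $F$ is the disjoint union of the parts, $A$ belongs to $W_P$, and all other blocks are unchanged.

For $X\in[y,A]$, we call the nodes of $F^0_X$ *private* to $W_X$. By (B3) they are proper descendants of $y$, so they lie neither in $K$ nor in $P$. Together with (B2), this gives:

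- **(P1)** A private node appears only in sets of its own part.
- **(P2)** For $X\in[y,A]$, each set of $W_X$ other than $X$ contains a private node, and its non-private elements lie in $X$.
- **(P3)** No set of $W_P$ contains $y$.

### 4.2 Adding a Family

**Proposition 4** *Take a set tree on each part. Join $K$ to $A$, and to every $X\in[y,A]$ other than $K$. The result is a junction tree for $F_P$.*

**Proof:**
The result is a tree on $V_P$, and the new edges satisfy condition 1. By (P1) and (P2), a node outside $K$ appears in at most one part. A node of $K$ that appears in $W_X$, with $X\in[y,A]$, belongs to $X$ by (P2). A node of $K$ that appears in $W_P$ belongs to $A$ by (P3). Its appearances in the different parts are therefore connected through $K$. $\square$

Each part is either the vertex set of a block of $F^0$ or a single new vertex, so the trees required are already available.

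### 4.3 Deleting a Family

Deletion is harder. The family may belong to a member very different from the one from which the junction tree was built, and the parts may then be interleaved in the tree. The next result shows that they can be separated by moving only the subsets of $K$.

**Proposition 5** *Let $J$ be any junction tree for $F_P$. The following steps produce a set tree on each part.*

1. *For each vertex $X\subsetneq K$ of $J$ in turn, cut the first edge of the path from $X$ to $K$, and join $X$ to $K$.*
2. *Cut all the edges between $K$ and its proper subsets.*
3. *Join each vertex $X\subsetneq A$ of $J$ to $A$.*

**Proof:**
Consider one exchange in step 1. By the path property, $X$ is the smaller end of the edge being cut. So the only nodes that appear on both sides of the cut are those of $X$. They all belong to $K$, so the new edge restores condition 2. Later exchanges do not remove this edge. After step 1 we therefore have a junction tree $J'$ in which every vertex $X\subsetneq K$ is adjacent to $K$.

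Step 2 leaves one tree $J_X$ for each vertex $X\subseteq K$, and $X$ is the only subset of $K$ in $J_X$. We claim that every remaining edge has both ends in the same part. Let its ends be $Y\subset Y'$. There are three cases.

- *$Y$ contains a private node.* Then so does $Y'$, and (P1) applies.

- *$Y$ contains no private node, and $Y'\in W_P$.* Then $y\notin Y$ by (P3), so $Y\in W_P$ by (P2).

- *$Y$ contains no private node, and $Y'\in W_X$ with $X\in[y,A]$.* By (P2), $Y\subseteq X\subseteq K$. Hence $Y'$ lies in $J_Y$ and is not a subset of $K$, so it lies in the tile of a family $f_1\in F^0_X$. Let $f_1,\dots,f_s$ be its chain of predecessors in $F^0$. The last of these has tail $X$.

  The set $Y'$ and the head of $f_1$ both contain the node of $f_1$. The heads of $f_i$ and $f_{i+1}$ both contain the node of $f_{i+1}$. These nodes are private, so by the path property the paths between these sets avoid the subsets of $K$. Thus the head of $f_s$ lies in $J_Y$, and its path to $K$ in $J'$ passes through $Y$. Both ends of this path contain $X$. Hence $X\subseteq Y$, and $Y=X\in W_X$.

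This proves the claim, so each $J_X$ lies in a single part. It follows that $J_X$ has vertex set $W_X$ when $y\in X$, and that the trees $J_X$ with $X\subseteq A$ together cover $W_P$.

Finally, the tree built in step 3 is obtained from the subtree of $J'$ on $W_P\cup\{K\}$ by contracting $K$ into $A$. This preserves condition 2, because $K\setminus A=\{y\}$ and $y$ appears in no set of $W_P$. Condition 1 is clear. $\square$

Parts consisting of a single vertex are then discarded. Both procedures use only the family $(y,A)$ and the forest, so no member of the class has to be found. Both make $O(2^k)$ edge changes. Every intermediate tree is a subtree of a junction tree, and hence a set tree.

## 5. The Evaluation of Candidate Structures

We begin with the block consisting of one link between $x$ and $y$. A junction tree for it is the path with vertices $\emptyset,\{x\},\{x,y\},\{y\}$. We absorb the vertices from the largest to the smallest, and record the weight of each way of entering the absorbed region.

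The vertex $\{x,y\}$ can be entered from $\{x\}$ with weight $w(y,\{x\})$, or from $\{y\}$ with weight $w(x,\{y\})$. When $\{y\}$ is absorbed, the second option becomes an entry from $\emptyset$. When $\{x\}$ is absorbed, so does the first, and the total is
$$w(x,\emptyset)\,w(y,\{x\})\ \oplus\ w(y,\emptyset)\,w(x,\{y\}).$$
The computation stays small in general because a connected region is always entered exactly once.

Let $B$ be a set tree. A *$B$-flow* is a flow whose heads are all vertices of $B$ and whose boundary at each vertex $T$ of $B$ is $1-m_B(T)$. These values add up to 1. Hence exactly one family of a $B$-flow has its tail outside $B$. We call this tail the *entry*, and write $L_B(U)$ for the total weight of the $B$-flows with entry $U$. The sum is finite, since the entry fixes the boundary and hence the number of families.

For vectors $L,L'$ indexed by sets, define
$$(L\circ_T L')(U)=\begin{cases}L(T)\,L'(T)&\text{if }U=T,\\ L(U)\,L'(T)\oplus L(T)\,L'(U)&\text{if }U\ne T.\end{cases}$$
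This product is associative and commutative, with unit $\delta_T$. Let $e_T$ be the vector with $e_T(T)=1$, with $e_T(T\setminus\{a\})=w(a,T\setminus\{a\})$ for $a\in T$, and with zeros elsewhere.

**Proposition 6** *Let $T$ be a vertex of a set tree $B$ that is minimal under inclusion, and let $B_1,\dots,B_m$ be the components of $B-T$.*

*(a) $L_B$ is obtained from $e_T\circ_T L_{B_1}\circ_T\cdots\circ_T L_{B_m}$ by setting the coordinate $T$ to zero.*

*(b) If $B$ is a junction tree for $F_P$ and $T=P$, then $Z_P=\prod_i L_{B_i}(P)$.*

**Proof:**
Since $T$ is minimal, $m=m_B(T)$, and $m_{B_i}$ agrees with $m_B$ on $B_i$. Suppose that $X\in B_i$ and that $Y\supseteq X$ is a vertex of $B$. The path from $X$ to $Y$ consists of supersets of $X$, so it avoids $T$, and $Y\in B_i$. Hence a family with head in $B$ and tail in $B_i$ has its head in $B_i$.

Split a flow with heads in $B$ according to these heads. By the previous paragraph, it has the required boundary on $B-T$ exactly when its portion in each $B_i$ is a $B_i$-flow. Let $U_i$ be the entry of that portion. It is either $T$ or a set outside $B$.

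(a) If $h$ families have head $T$, the remaining condition is
$$h-|\{i:U_i=T\}|=1-m.$$
There are two ways to satisfy it. Either $h=1$ and all the $U_i$ equal $T$, and the entry is the tail of the family with head $T$. Or $h=0$ and exactly one $U_i$ differs from $T$, and that $U_i$ is the entry. These are the terms of the product at coordinates other than $T$.

(b) The vertex $P$ is minimal by (B3). Members of $\langle F_P\rangle$ have their heads in $B-P$. By Proposition 3, they are the flows with such heads that have the required boundary on $B-P$ and boundary $-m$ at $P$. The last condition says that every $U_i$ equals $P$. $\square$

To maintain these vectors we use *top trees*. Up to two vertices of a tree may be designated as *exposed*. A *boundary vertex* of a subtree is one that is exposed or is incident with an edge outside the subtree. A *cluster* is a subtree with at least one edge and at most two boundary vertices. A top tree is a binary hierarchy of clusters, with the edges as leaves and the whole tree as root. Each inner cluster is the union of its two children, which share exactly one vertex.

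**Theorem 2 (Alstrup, Holm, de Lichtenberg & Thorup, 2005)** *Top trees for a forest with at most $N$ vertices can be maintained under edge insertions, edge deletions and changes of the exposed vertices. Each operation takes $O(\log N)$ worst-case time and builds $O(\log N)$ new clusters, from the bottom up. The surviving clusters keep their edges and boundary vertices. Within the same time one can test whether two vertices are connected, find the first edge of the path between them, and find a nearest marked vertex.*

Let $C$ be a cluster of a set tree. A vertex of $C$ is *open* if it is a subset of a boundary vertex of $C$, and *closed* otherwise. A *piece* is a component of the subgraph induced by the closed vertices. The *summary* of $C$ consists of:

- the open vertices and the edges between them;
- for each piece $B$ with at least two open neighbors, the list of these neighbors and the vector $L_B$;
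- for each open vertex $T$, the $\circ_T$-product of the vectors $L_B$ of the pieces whose only open neighbor is $T$.

Vectors are recorded only at the subsets of the boundary vertices. A cluster with no boundary vertex has an empty summary.

There are at most $2^{k+1}$ open vertices. Since $C$ is a tree, the number of pieces with two or more open neighbors is no larger. A summary thus has $O(2^k)$ vectors, each of length $O(2^k)$. It depends only on the cluster, its boundary vertices and the vectors $e_T$ of its closed vertices.

**Proposition 7** *The summary of a leaf cluster can be computed in time $O(4^k)$. So can the summary of an inner cluster, given those of its children.*

**Proof:**
We may assume that the cluster $C$ has a boundary vertex. Let its children $C_1,C_2$ share the vertex $S$, which is a boundary vertex of both. They have at most three boundary vertices in all, and these include the boundary vertices of $C$. Let $\mathcal O$ be the collection of their subsets.

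If $U\in\mathcal O$ is contained in a vertex of $C_1$, then it is contained in a boundary vertex of $C_1$. Indeed, if $U$ is also contained in a vertex of $C_2$, the path property gives $U\subseteq S$. The same holds with the children exchanged. This has two consequences:

- The open vertices of each child are exactly its vertices in $\mathcal O$.
- The vectors of each child vanish at their unrecorded coordinates in $\mathcal O$, because an entry of $B$ is a subset of a vertex of $B$.

We can therefore put the two summaries together, multiplying the two products stored at $S$. This gives a summary of $C$ in which all the vertices in $\mathcal O$ are treated as open, and all vectors are known on $\mathcal O$.

We then close the surplus vertices in order of decreasing size. When $T$ is closed, it merges with the adjacent pieces into one piece $B$. Any vertex of $C$ that is a proper subset of $T$ is in $\mathcal O$ and is still open. So $T$ is minimal in $B$. Proposition 6(a) gives $L_B$ on $\mathcal O$ from $e_T$, the product stored at $T$, and the vectors of the listed pieces adjacent to $T$. If $B$ has just one open neighbor, we multiply $L_B$ into the product stored there. Otherwise we list $B$ with its open neighbors.

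There are $O(2^k)$ vertices to close, and each vector is consumed at most once. We thus perform $O(2^k)$ products, each of cost $O(2^k)$. Finally we drop the coordinates no longer needed. For a leaf cluster, we start with both ends open and proceed in the same way. $\square$

We can now prove the main result.

**Theorem 3** *Let $k\geq1$, and let the families have arbitrary weights in a commutative semiring. There is a deterministic data structure that represents a $k$-class $G$, initially the empty graph, with the following properties.*

*(a) A valid operator of order $r$ is applied, and $Z(G')$ is returned, in worst-case time $O(rk8^k\log n)$.*

*(b) After the $n$ weights $w(y,\emptyset)$ have been read, such an operator reads at most $rk2^{k-1}$ new weights. For RPDAGs it reads at most $2r$.*

*(c) Alternatively, the structure can read a weight only when its family first occurs in the current class, at an additional cost of $O(k4^k\log n)$ for each weight read.*

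*(d) If $G$ is an RPDAG and $k=2$, or a CPDAG whose members have in-degree smaller than $k$, then $Pa_G(y)$ can be found for any $y$ in time $O(k8^k\log n)$. In particular, so can the direction, or absence of direction, of any edge.*

**Proof:**
(a) We keep the junction trees as top trees with summaries, and mark the base of each tree. Balanced search trees locate a vertex from its set and store the weights of the small families already read. Unread weights are provisionally set to 1. Each large family is stored at its node. The initial structure is built by adding the $n$ families $(y,\emptyset)$.

The forest has $O(n2^k)$ vertices. By Theorem 2 and Proposition 7, one edge change or exposure costs $O(k4^k\log n)$. A weight with head $T$ can be changed within the same time: once $T$ is exposed, it is open in every cluster containing it, so no summary depends on $e_T$.

To add or delete a small family, we look up the at most $2^k$ subsets of its head and apply Proposition 4 or Proposition 5. This takes $O(2^k)$ operations of the kinds in Theorem 2. We then expose the base $P$ of each of the $O(2^k)$ affected trees. By (B3), $P$ is the only open vertex of the root cluster. By Proposition 6(b), coordinate $P$ of the product stored there is $Z_P$.

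By Propositions 1(b) and 2, $Z(G)$ is the product of the values $Z_P$ and the weights of the large families. We keep these factors, of which there are at most $n$, in a balanced tree of partial products. An operator consists of $2r$ additions and deletions, which gives the time bound. The result is exact provided that every occurring family has been read. Both (b) and (c) ensure this.

(b) We read each new large family. On adding a small family $(y,A)$, we read all the unread families with head in $[y,A]$. There are at most $k2^{k-1}$ of them, and their vectors $e_T$ are updated by $O(2^k)$ exposures. This suffices because every occurring small family has its head in $\mathcal C(F)$, where $F$ is the set of small families of any member. For $k=2$, a tile contains at most one set $\{x,y\}$ that is not a singleton. Only $w(y,\{x\})$ and $w(x,\{y\})$ can then be new.

(c) Consider the totally ordered set consisting of $0<1$ followed by all the small families. Let $a\oplus b=\max(a,b)$. Let $ab=0$ if $a$ or $b$ is $0$, and $ab=\max(a,b)$ otherwise. This is a commutative semiring.

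We run a second copy of the structure over this semiring. Each unread small family has itself as its weight, and all other families have weight 1. By Eq. (1), this copy returns the largest unread small family that occurs in the class, or 1 if there is none. After each operator, we read the family returned, update both copies, and repeat until the answer is 1. Large families are read when they are added.

(d) If the family of $y$ is large, its tail is the answer. Otherwise $\{y\}$ is a vertex of a junction tree $J$, with base $P$. Let $A$ be the first vertex not containing $y$ on the path from $\{y\}$ to $P$.

We claim that $(y,A)$ occurs in $G$. Root $J$ at $P$. For each edge whose child end is the larger set, take a chain of families leading from the smaller end to the larger. The union of these chains has the boundary given in Proposition 3, so it belongs to $\langle F_P\rangle$. The chain leaving $A$ in the direction of $\{y\}$ can be chosen to begin with $(y,A)$, which proves the claim.

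To find $A$, we store $O(k)$ further items in each cluster with two boundary vertices. For each element of either boundary vertex, we store the first vertex omitting it on the path to the other, if there is one. These items are immediately obtained from those of the children. Exposing $\{y\}$ and $P$ then gives $A$.

The set $Pa_G(y)$ is contained in every parent set of $y$. It is also itself a parent set of $y$ in some member, because the undirected component of $y$ can be oriented starting from $y$ (Andersson, Madigan & Perlman, 1997; Acid & de Campos, 2003). So it is the smallest $A'\subseteq A$ for which $(y,A')$ occurs. We test each of the at most $2^{k-1}$ candidates in a further copy over the semiring of (c), in which all weights are 1 except that of the candidate. $\square$

The inverse of a valid operator is valid, so a rejected move can be undone within the same time. With $w=1$ and ordinary addition, part (a) maintains the size of a Markov equivalence class of bounded in-degree using $O(\log n)$ arithmetic operations per move.

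### 5.1 Closed Formulas for RPDAGs

A greedy search evaluates many neighbors before it moves. For RPDAGs this can be done without top trees, by a formula with the same shape as that of Theorem 1. In this subsection the weights are positive reals, and $\oplus$ is $\max$ or $+$.

Let $\Phi$ be the undirected forest formed by the links of $G$ and by the arcs entering nodes with exactly one parent. For a node $v$, let $R(v)$ be the product of the weights $w(c,\{p\})$ of the arcs $p\to c$ obtained by directing its tree away from $v$. Put
$$\mu(v)=\bigoplus_{s}\ w(s,\emptyset)\,R(s)/R(v),$$
where $s$ ranges over that tree.

Consider an operator replacing $(y,A)$ by $(y,A')$. If $A=\{z\}$, let $\Phi^0$ be $\Phi$ without the edge between $y$ and $z$. Otherwise let $\Phi^0=\Phi$. Let $\mu^0$ be the function $\mu$ computed in $\Phi^0$. For $S\in\{A,A'\}$, define
$$\widehat w(y,S)=\begin{cases}\mu^0(y)&\text{if }S=\emptyset,\\[2pt] w(y,\{u\})\oplus w(u,\{y\})\,\mu^0(y)/\mu^0(u)&\text{if }S=\{u\}\text{ and }Pa_G(u)=\emptyset,\\[2pt] w(y,S)&\text{otherwise.}\end{cases}$$

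**Proposition 8** *For every valid operator of order 1 on an RPDAG $G$,*
$$\log Z(G')=\log Z(G)-\log\widehat w(y,A)+\log\widehat w(y,A').$$
*After $O(n)$ preprocessing of $G$, each such operator is evaluated in constant time from at most two further local scores.*

**Proof:**
For $k=2$, a flip moves the root of a tree along one edge. By Proposition 1, a tree in which every node has a small family can be rooted anywhere, independently of the other trees. Any other tree is directed away from its one node without a small family.

Delete $(y,A)$. The trees are now those of $\Phi^0$, and the tree of $y$ is directed away from $y$, with weight $R(y)$. It is enough to show that adding $(y,S)$ multiplies the total weight by $\widehat w(y,S)$.

This is clear if $|S|\ge2$. If $S=\emptyset$, the tree of $y$ can now be rooted anywhere, which gives the factor $\mu^0(y)$.

Let $S=\{u\}$. By acyclicity, $u$ is not in the tree of $y$. If $Pa_G(u)\ne\emptyset$, the tree of $u$ has a fixed root. So has the merged tree, and the factor is $w(y,\{u\})$. If $Pa_G(u)=\emptyset$, the merged tree can be rooted anywhere. The roots on the side of $u$ contribute $w(y,\{u\})$, and those on the side of $y$ contribute $w(u,\{y\})\mu^0(y)/\mu^0(u)$.

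For the preprocessing, write $\mu(v\setminus z)$ for the value of $\mu(v)$ when the edge between $v$ and $z$ is removed. Grouping the roots by the neighbor of $v$ that leads to them gives
$$\mu(v\setminus z)=w(v,\emptyset)\oplus\bigoplus_{u\ne z}\mu(u\setminus v)\,\frac{w(v,\{u\})}{w(u,\{v\})},$$
where $u$ ranges over the neighbors of $v$ in $\Phi$. The same formula with no neighbor excluded gives $\mu(v)$. An inward and an outward pass, with prefix and suffix sums at each node, compute all these values in time $O(n)$. Every value of $\mu^0$ that is needed is one of them, except when $A=\{z\}$ and $A'=\{u\}$ with $u\neq z$ on the side of $z$ in the tree of $y$. That case does not arise in Table 1.

To cover it as well, note that the formula then requires $\bigoplus_s w(s,\emptyset)R(s)$ over the roots $s$ on the side of $z$, divided by $R(u)$. Here $R$ may be computed in $\Phi$, since the side of $y$ contributes the same factor for all these roots and for $u$. Hence $\mu^0(u)=\mu(z\setminus y)R(z)/R(u)$. All the values of $R$ are obtained in time $O(n)$ from $R(u)/R(v)=w(v,\{u\})/w(u,\{v\})$ for adjacent $u$ and $v$. $\square$

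If $g$ is score equivalent and $\oplus=\max$, then $\mu^0(v)=w(v,\emptyset)$ and $\widehat w=w$. Theorem 1 is this special case.

### 5.2 Lower Bounds

We use the following result of Pătraşcu and Demaine (2006). In the cell-probe model with cells of $O(\log n)$ bits, maintaining a forest under edge insertions, edge deletions and connectivity queries requires $\Omega(\log n)$ amortized time per operation, even with Las Vegas randomization.

**Proposition 9** *Let $2\le k\le n$.*

*(a) Let $\oplus$ be $\max$ or $+$. An algorithm that reports $Z(G)$ correctly for all positive weights must read the weight of every family occurring in $G$. A single arc addition can make $(k+2)2^{k-3}$ families occur that did not occur before it.*

*(b) In the cell-probe model, any structure that reports the weight of the best member after each valid operator of order 1 needs $\Omega(\log n)$ amortized time per operator. This holds even with weights in $\{1,2\}$ and in-degree at most 2. The same bound per operation holds for any structure that supports these operators and reports edge directions.*

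**Proof:**
(a) If an occurring family is not read, making its weight large enough changes $Z(G)$ without changing the output.

For the second assertion, take a complete DAG on a set $K$ of $k$ nodes and remove the arc between its last two nodes $x,y$. No set containing both $x$ and $y$ lies in a tile, so no family with such a head occurs. When the arc is restored, every family with head contained in $K$ occurs. The number of those whose head contains $x$ and $y$ is
$$\sum_j\binom{k-2}{j}(j+2)=(k+2)2^{k-3}.$$

(b) We represent the given forest by links, using $A\_link$ and $D\_link$ for insertions and deletions. We add three isolated nodes $a,b,z$ and use the weights of the example in Section 2.

To decide whether $u$ and $v$ are connected, we link $z$ to $v$, link $a$ to $u$, and apply $A\_hh(b,u,a)$. If they are connected, every member contains $v\to z$ and the best weight is 1. Otherwise this edge is undirected and the best weight is 2. Three further operators restore the forest.

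None of these graphs has a triangle, so their 2-classes, $k$-classes and equivalence classes coincide. Each forest operation is simulated by a constant number of operations on the class, and the bound follows. $\square$

For fixed $k$ and $r$, the time bound in Theorem 3 is therefore optimal. The variant in Theorem 3(c) reads the minimum possible set of local scores on every sequence of moves.

### 5.3 Comparison with Other Approaches

The evaluation rules of Acid and de Campos (2003), Chickering (2002a, 2002b) and Auvray and Wehenkel (2002) compare one member of $G$ with one member of $G'$. For a score equivalent function, this remains the cheapest way to obtain the common score of the members. It does not give the quantity in Eq. (1) in general, as the example of Section 2 shows.

Our result also improves the cost of a move when the function is score equivalent. Restoring an RPDAG can take linear time, and so can applying an operator to a CPDAG by the method of Schauer and Wienöbst (2024). This is unavoidable when directions are stored explicitly. Imsets (Studený, 2005) change in few coordinates per move, but directions and class sizes must then be reconstructed from them. Theorem 3 gives access to both in logarithmic time, for RPDAGs and for CPDAGs of bounded in-degree.

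The size of a single equivalence class can be computed on clique trees (Ghassami, Salehkaleybar, Kiyavash & Zhang, 2019). It takes linearly many operations when cliques are bounded (Talvitie & Koivisto, 2019), and polynomial time in general (Wienöbst, Bannach & Liśkiewicz, 2023). These methods are static, and must be run again on every undirected component that a move changes. For unweighted counting with large cliques, the last of them remains preferable to ours.

Several ingredients of our construction are known. Johnson and Semnani (2025) study the fibers of the linear map from families to imsets, and the sets $\langle F\rangle$ are such fibers. Making separators into vertices of a junction tree goes back to Almond trees (see Jensen & Jensen, 1994), and the exchange in step 1 of Proposition 5 is a standard way to rearrange a junction tree. Ibarra (2008) maintains clique trees of changing chordal graphs. Delcher, Grove, Kasif and Pearl (1996) use tree contraction for logarithmic-time inference in a fixed network. What we add is a forest for a whole class of DAGs that changes in only $O(2^k)$ edges per family, whichever member the move is made in, together with the single-entry calculus that evaluates the class on it.

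## 6. Concluding Remarks

Score equivalence is not needed for the efficient evaluation of neighboring classes of Bayesian network structures. For RPDAGs, the two-term formula survives once the local scores are replaced by corrected ones, and two new local scores per move still suffice. For RPDAGs and for equivalence classes of bounded in-degree, the best score, the posterior weight, the size and the edge directions can all be maintained in logarithmic time per move. For the best score and the directions, we have shown that this is optimal.

Some questions remain. Our bounds concern valid operators, so the test that an added arc creates no directed cycle must be made separately, as in the space of DAGs. The base of the exponential dependence on $k$ lies between 2 and 8, and we have not determined it. Finally, the results are theoretical. We have not measured how much searching over classes improves the networks learned with scores such as K2, and the formulas of Proposition 8 offer a simple way to begin such a study.
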